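# Gradient Descent Learns Exact Fractal Encodings of Lexically Unambiguous Context Free Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract:** A recurrent network can keep an unbounded stack on a fractal if its pops cancel its pushes exactly. It has been unclear whether learning can find such weights. This paper proves that it can, for probabilistic context free grammars in Greibach form that have finite expected phrase lengths and in which each word always has the same effect on the stack. The network is one layer of gated linear units with no external memory. Its loss asks it to predict the next word and the number of words remaining, and to finish each sentence at a fixed point. The data are random sentences, polynomially many in the size of the grammar, its expected phrase lengths, and the inverse frequencies of its rules. With suitable constants in the loss, and with high probability, continuous-time gradient descent in exact arithmetic, started anywhere in a prescribed ball, reaches in finite time a fractal automaton that recognizes the language at every depth of embedding. Two extensions treat ambiguous words. Every context free language without the empty string can be learned from sense-marked text, if the network may guess senses afterward. Simple grammars whose nonterminals have distinct next-word distributions can be learned in stages from a finite, possibly very large, unmarked text.

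## 1. Introduction

A person who has heard finitely many sentences acquires a system that covers infinitely many. Connectionist theory proposes that this happens through small adjustments to a set of weights. Tabor (2000) described what the outcome of such a process might look like. His *Dynamical Automata* store a stack as a position on a fractal, and they translate directly into recurrent networks. He did not treat learning, but he suggested that gradient descent in the parameter space of these automata might find complex grammars, with no external stack and no charge for the number of rules.

His own map of the parameter space shows the obstacle. The encoding works because each pop is the exact inverse of a push, and the weights with this property have measure zero. An estimate from a finite sample should miss such a set. Moreover, the pushes must contract strongly enough to keep the branches of the fractal apart, although the learner is not told which words push or what the stack symbols are.

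Later work has not removed this obstacle. Trained networks can generalize well beyond their training strings (Rodriguez, Wiles, and Elman, 1999; Gers and Schmidhuber, 2001; Tabor, 2003), but these findings are experimental. Convergence has been proved for linear dynamical systems (Hardt, Ma, and Recht, 2018) and for particular regular languages (Huang, Liang, and Yang, 2025). The recent account of context free learning by Parley, Cagnetta, and Wyart (2026) assumes trees of uniform depth and leaves recursion for future work. I know of no earlier proof that gradient descent, given finitely many positive examples, produces a stack-free network that is correct on all strings of a language such as the two-bracket Dyck language.

This paper gives such a proof for all grammars in Greibach form that have finite expected phrase lengths and one stack action per word. It rests on two observations. First, a network that ends nearly all sentences at one fixed point must already be an exact stack machine. Second, the expected number of words remaining in a sentence is a sum of positive contributions, one per stack symbol. A stack machine whose gains predict this number therefore contracts on every push. Both training signals are available in unannotated text.

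The theorem concerns continuous-time descent with exact real weights, and two coefficients in the loss must be large. I bound the sample size by a polynomial, but I do not bound the number of steps a discretized descent would take.

### 1.1. Overview

Section 2 reviews the closest earlier studies and works a small example. Section 3 states the general result. Section 4 describes the network and extends the result to ambiguous words. Section 5 interprets the result as a map of the parameter space, and Section 6 concludes. Proofs are in the Appendix.

## 2. Examples of the Learning Problem

### 2.1. Example: Tabor (2000)

Let the word $l$ multiply an activation by $m_L<1$ and let $r$ multiply it by $m_R>1$. A string of $l$'s followed by $r$'s is accepted when the activation first regains its starting level. The language is $l^nr^{\lceil qn\rceil}$, where $q=-\log m_L/\log m_R$. It equals $l^nr^n$ only on the curve $m_Lm_R=1$, and Tabor showed that it is not context free when $q$ is irrational. With several stack symbols, as in his Sierpinski automaton or the Cantor set recognizers of Moore (1998), the additive weights must cancel as well.

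### 2.2. Example: Tabor (2003); El-Naggar, Madhyastha, and Weyde (2023)

Tabor (2003) trained fractal networks by hill climbing and obtained nearly perfect performance on several languages with exponential state growth. El-Naggar et al. examined the gap between nearly perfect and perfect. They derived the exact conditions under which one linear unit counts brackets, and found that standard training generally fails to meet them.

### 2.3. Example: Yokomori (1991)

A grammar in Greibach form is *very simple* if each word occurs in just one rule. Yokomori gave a symbolic algorithm that identifies these grammars in the limit from positive data. It uses the fact that every sentence imposes a linear equation on the amounts by which words change the height of the stack. Real-valued versions of these equations appear below. The question here is whether a fixed network, adjusting only its weights, can do the work of such an algorithm.

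### 2.4. Example: Two sentences

The grammar $S\to l\,S\,Z\mid m$, $Z\to r$ generates $l^nmr^n$. Suppose the sample is $\{m,\ lmr\}$. Let a counter start at $\theta_0$ and add $\theta_a$ on reading $a$. Train it by least squares to predict, at every position, how many words remain. The solution is

$$(\theta_0,\theta_l,\theta_m,\theta_r)=\tfrac17(13,\,3,\,-11,\,-5).$$

Here $r$ fails to cancel $l$, and the counter runs out too early on long sentences.

Now require the counter to end both sentences at zero. This forces $\theta_m=-\theta_0$ and $\theta_r=-\theta_l$, and the best fit becomes

$$(\theta_0,\theta_l,\theta_m,\theta_r)=\tfrac15(9,\,3,\,-9,\,-3).$$

The values still reflect the accidents of the sample, but the cancellation is exact for every $n$. Also $\theta_l>0$, so for small $\gamma$ the gain $\gamma^{\theta_l}$ is a strong contraction and $\gamma^{\theta_r}$ is its inverse. The end-of-sentence condition supplies the equalities that a fractal encoding needs, and prediction supplies the inequalities.

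## 3. The general case

**Def. 1.** A *grammar* has a vocabulary $\Sigma$, nonterminals $\Gamma$, a start symbol $S$, and finitely many rules $X\to a\alpha$ with $a\in\Sigma$ and $\alpha\in\Gamma^*$. The rules for each $X$ have positive probabilities summing to 1, and every word occurs in some rule.

Generation starts with the stack $S$. At each step the top (leftmost) symbol $X$ chooses a rule $X\to a\alpha$, emits $a$, and is replaced by $\alpha$. The sentence ends when the stack is empty. A string generated in this way from $X$ is an *$X$-phrase*. Write $\mu_X\ge1$ for its expected length and $p_X\in\mathbb R^\Sigma$ for the distribution of its first word.

The grammar has *size at most $B$*, for an integer $B\ge2$, if

(i) $|\Sigma|$, $|\Gamma|$, every $|\alpha|$, and every $\mu_X$ are at most $B$;

(ii) every rule has probability at least $1/B$, and every nonterminal occurs in the derivation of a random sentence with probability at least $1/B$.

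Frequencies have to enter the size because a learner must see the rare rules.

**Def. 2.** A grammar is *lexically unambiguous* if each word $a$ either occurs in only one rule, or occurs only in rules $X\to a\,\alpha_aX$ with one fixed string $\alpha_a$.

A word of the first kind replaces the top symbol. A word of the second kind pushes $\alpha_a$ above it. In such a grammar, each prefix of a sentence determines the stack.

**Def. 3.** Fix $0<\gamma<1$. A *network* has weights $\theta_a\in\mathbb R$ and $w_a\in\mathbb R^\Sigma$ for $a\in\Sigma\cup\{0\}$. Its state $(u,z)\in\mathbb R\times\mathbb R^\Sigma$ starts at $(\theta_0,w_0)$, and the word $a$ applies

$$f_a(u,z)=(u+\theta_a,\ \gamma^{\theta_a}z+w_a).$$

For a string $y$, let $f_y$ be the map obtained by reading its words in order. The point $o=(0,0)$ is called *home*. The network *returns* on a sentence if its final state is $o$.

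The output for $a$ is *on* when $z(a)>1/(2B)$. A string is *accepted* if the output for each word is on just before that word is read, and $\gamma^u>1/2$ at the end.

**Def. 4.** Given $\ell_X\in\mathbb R$ and $c_X\in\mathbb R^\Sigma$ for $X\in\Gamma$, put

$$\mathrm{push}_X(u,z)=(u+\ell_X,\ \gamma^{\ell_X}z+c_X),\qquad \mathrm{push}_{Y_1\cdots Y_k}=\mathrm{push}_{Y_1}\circ\cdots\circ\mathrm{push}_{Y_k}.$$

A network is a *stack machine* for the grammar if, for some $(\ell,c)$, its start state is $\mathrm{push}_S(o)$ and

$$f_a\circ\mathrm{push}_X=\mathrm{push}_\alpha\quad\text{for every rule }X\to a\alpha .$$

It is *$\varepsilon$-faithful* if in addition $\ell_X>1/2$ and $\|c_X-p_X\|_\infty<\varepsilon/2$ for all $X$.

In the rest of this section the grammar is lexically unambiguous, has size at most $B$, and

$$0<\varepsilon\le\frac1{4B},\qquad 0<\gamma\le\Big(\frac{\varepsilon}{256B^2}\Big)^2.\tag{1}$$

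**Lemma 1.** An $\varepsilon$-faithful network accepts exactly the sentences of the grammar. After every proper prefix of a sentence, each coordinate of $z$ is within $\varepsilon$ of the true next-word probability. The points $\mathrm{push}_\beta(o)$, $\beta\in\Gamma^*$, are distinct, and those with different top symbols are at distance at least $1/(2B)$.

Proof: See Appendix.

In Tabor's terms, home is a cascade point and the network moves on its cascade. The next lemma explains how finite data can force exact relations among the weights.

**Lemma 2.** A network that returns on a random sentence with probability at least $1-1/(4B^3)$ is a stack machine.

Proof: See Appendix. The argument adapts the majority reasoning of Blum, Luby, and Rubinfeld (1993).

**Def. 5.** Take a sample of $N$ sentences, and write avg for the average over it. For a sentence $a_1\cdots a_T$, let $(u_t,z_t)$ be the state after $t$ words. Let $y_t$ be the unit vector of $a_{t+1}$, with $y_T=0$. The *prediction errors* are

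$$P(\theta)=\operatorname{avg}\sum_{t=0}^T\big(u_t-(T-t)\big)^2,\qquad Q(\theta,w)=\operatorname{avg}\sum_{t=0}^T\|z_t-y_t\|^2 .$$

The list of the $N$ final values $u_T$ is linear in $\theta$; call it $C\theta$. The list of final values $z_T$ is linear in $w$; call it $J(\theta)w$. The *loss* is

$$F=\Lambda\big(P+K\|C\theta\|\big)+Q+K\|J(\theta)w\|.$$

Unmarked norms are Euclidean. The two return terms are not squared, so they are exact penalties of the kind studied by Han and Mangasarian (1979).

**Def. 6.** The set $\partial F$ of *gradients* of $F$ is computed by the chain rule, with the usual convention that the gradient of $\|\cdot\|$ at zero may be any vector of norm at most 1. A point is *stationary* if $0\in\partial F$ there. A *descent trajectory* is a locally absolutely continuous curve satisfying $(\dot\theta,\dot w)\in-\partial F$ at almost all times.

All weights thus move together, following the full gradient of a single loss.

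**Theorem 1.** There is an absolute constant $A$ with the following property. Fix $B,\varepsilon,\gamma$ satisfying (1), a number $0<\delta<1$, a radius $R$, and a sample size

$$N\ge\big(B/(\varepsilon\delta)\big)^A.$$

Let $K$ be sufficiently large in terms of these numbers, and $\Lambda$ sufficiently large in terms of these numbers and $K$. Then for every lexically unambiguous grammar of size at most $B$, with probability at least $1-\delta$ over $N$ independent sentences:

(i) every stationary point of $F$ with $\|\theta\|\le R$ is $\varepsilon$-faithful;

(ii) every descent trajectory that starts with $\|\theta\|,\|w\|\le R$ is $\varepsilon$-faithful from some finite time onward.

In particular, the trained network classifies all strings correctly, whatever their length or depth.

Proof: See Appendix.

The same analysis gives a direct method that needs neither $K$ nor $\Lambda$.

**Corollary 1.** For the same grammars and the same $B,\varepsilon,\gamma,\delta,N$, minimize $P$ subject to $C\theta=0$. Then, with $\theta$ fixed, minimize $Q$ subject to $J(\theta)w=0$. With probability at least $1-\delta$ the result is $\varepsilon$-faithful.

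Proof: See Appendix.

Both steps are linear least squares problems, so they take polynomially many arithmetic operations and exponentiations.

### 3.1. Example: Dyck languages

Take nonterminals $S,Z_1,\dots,Z_k$ and the rules

$$X\to[_i\,Z_i\,X\ \ (\text{all }X,\text{ all }i),\qquad Z_i\to\ ]_i,\qquad S\to\#.$$

This grammar is lexically unambiguous and generates the well-nested strings on $k$ kinds of brackets, followed by an end marker. Theorem 1 applies for any positive probabilities with finite expected lengths. The learner is not told which brackets open or how they pair.

### 3.2. Example: The Sierpinski grammar

The rules $X\to aZ_bX$ (all $X$), $Z_b\to bZ_c$, $Z_c\to cZ_d$, $Z_d\to d$, and $S\to\#$ are also lexically unambiguous. They generate the language of Tabor's Grammar 1 with an end marker, omitting only his option of using $a$ in place of $c$. Corollary 2 below covers that option.

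## 4. Connectionist Implementation and Ambiguous Words

Put $g=\gamma^u$. Then $g$ and the coordinates of $z$ are $|\Sigma|+1$ linear units. The word $a$ opens a gate on a self-connection of weight $\gamma^{\theta_a}$ at each of them, and sends $w_a$ to the $z$ units. Threshold units supply the outputs. These are the components of Tabor's implementation. In a faithful network all activations stay in $[-\varepsilon,1+\varepsilon]$ on grammatical input.

Tabor's networks resolve an ambiguous word by guessing, and a string counts as accepted if some sequence of guesses succeeds. With that convention, his representation theorem has a learning counterpart.

**Corollary 2.** Every nonempty context free language $L$ without the empty string has a grammar of finite size. Give the word in each rule its own *sense*, and train as in Theorem 1 on sentences marked with senses. With probability at least $1-\delta$, the resulting network, when allowed to guess senses, accepts exactly $L$.

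Proof: See Appendix.

Sense marks are a form of supervision. For many deterministic grammars the network can supply them itself. A grammar is *simple* (Korenjak and Hopcroft, 1966) if each $X$ has at most one rule beginning with each word. A word may now have several stack actions, and the top symbol decides among them. An example is $S\to lY$, $Y\to lYZ\mid r$, $Z\to r$, which generates $l^nr^n$.

The following procedure lengthens the training window gradually, in the spirit of Elman (1993). It assigns labels to the positions $t<T$ in $N'\ge N$ unmarked sentences. The sense of the word $a_t$ is the pair consisting of $a_t$ and the label of position $t-1$.

(a) Give all positions $t=0$ one label.

(b) For $k=1,\dots,n-1$, take a network with $z\in\mathbb R^\Sigma$ and separate weights for each sense. Restrict $P$ and $Q$ to positions with $t\le k$ and $t<T$. Minimize $P$ over $\theta$ and then $Q$ over $w$; both problems are convex and quadratic. Link two such positions if their states satisfy $\|z-z'\|_\infty<1/(2B)$, and use the connected components as the new labels.

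(c) Train as in Theorem 1 on the first $N$ sentences, with senses as the vocabulary. If one of them is longer than $n$, the procedure fails.

On a new string, the final network reads each word in the sense whose output is on, and rejects if there is none.

**Theorem 2.** Let a simple grammar have size at most $B$, with $\|p_X-p_Y\|_\infty\ge1/B$ whenever $X\ne Y$. There are $N,n,\gamma$ depending only on $B$ and $\delta$ such that, with $K$ and $\Lambda$ as in Theorem 1 and $N'$ sufficiently large, the procedure yields with probability at least $1-\delta$ a deterministic network that accepts exactly the language of the grammar.

Proof: See Appendix.

The separation assumption resembles the distinguishability used in learning probabilistic finite automata (Clark and Thollard, 2004). I claim no polynomial bound on $N'$ or $1/\gamma$ in this theorem.

## 5. Parameter space maps

The weight space has dimension $(|\Sigma|+1)^2$. The stack machines for a lexically unambiguous grammar are smoothly parameterized by $(\ell,c)$, which has $|\Gamma|(|\Sigma|+1)$ coordinates. The proof of Lemma 1 shows that $|\Gamma|\le|\Sigma|$. The stack machines therefore form a surface of measure zero, the general counterpart of the curve $m_Lm_R=1$.

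Theorem 1 says that descent carries a whole ball of initial weights onto this surface. The learner is not given the number of nonterminals and pays no price for it. That number emerges as the dimension of $\ker C$.

The return terms put a crease in the loss along the surface. Some such failure of smoothness is necessary for arrival in finite time.

**Proposition 1.** Fix a lexically unambiguous grammar. For any twice continuously differentiable loss, the initial weights whose descent trajectory consists of stack machines from some finite time onward form a set of measure zero.

Proof: See Appendix.

## 6. Conclusions

For lexically unambiguous grammars, the search that Tabor proposed succeeds with the loss of Def. 5. A polynomial sample determines the stack structure exactly, while leaving small errors in the probabilities. Those errors move the branches of the fractal slightly, and they do not grow with depth. Thus a family of weights of measure zero can be the reliable outcome of learning.

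### 6.1 Avenues worth exploring

*Speed.* Pops amplify perturbations, so $F$ can be badly conditioned. Does a discrete first-order method match the polynomial cost of Corollary 1?

*Next-word prediction alone.* I use the remaining length to make every push contract. I do not know whether the next word and the return terms suffice.

*Ambiguity.* It would be valuable to make the staged training efficient, and to extend it to grammars in which the sense of a word is settled only by later words.

*Nonlinear units.* Lemma 2 uses the fact that one input and its image determine a map $f_y$. Sigmoidal networks lack this property, so they would need a different argument.

## Appendix

Until Corollary 2, the grammar is lexically unambiguous of size at most $B$, and (1) holds. Put $\kappa=2\sqrt\gamma\le\varepsilon/(128B^2)$. I use three facts about stack machines.

**(S1)** By induction on the prefix, the state after a prefix with stack $\beta=Y_1\cdots Y_k$ is $\mathrm{push}_\beta(o)$, that is,

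$$u=\sum_i\ell_{Y_i},\qquad z=c_{Y_1}+\gamma^{\ell_{Y_1}}c_{Y_2}+\gamma^{\ell_{Y_1}+\ell_{Y_2}}c_{Y_3}+\cdots.\tag{2}$$

So a stack machine returns on every sentence. If all $\ell_X>1/2$, the coefficients after the first sum to at most $\sqrt\gamma/(1-\sqrt\gamma)\le\kappa$.

**(S2)** Each $(\ell,c)$ determines exactly one stack machine. For a word with a single rule $X\to a\alpha$, take $f_a=\mathrm{push}_\alpha\circ\mathrm{push}_X^{-1}$. For any other word, take $f_a=\mathrm{push}_{\alpha_a}$. The resulting $\theta(\ell)$ is linear in $\ell$, and $w(\ell,c)$ is smooth and is linear in $c$.

**(S3)** By induction on derivations, $\mathrm{push}_X=f_y^{-1}$ for every $X$-phrase $y$. Fixing one such $y$ for each $X$ expresses $(\ell,c)$ as a continuous function of the weights, with $\ell$ depending only on $\theta$.

**Proof of Lemma 1.** Since $\|c_Y\|_\infty\le2$, equation (2) gives

$$\|z-p_X\|_\infty<\varepsilon/2+2\kappa<\varepsilon$$

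for every stack with top $X$. Each $p_X(a)$ is zero or at least $1/B$. Hence $z(a)>3/(4B)$ if $a$ can come next, and $z(a)<1/(4B)$ otherwise. At home no output is on. Also $\gamma^u=1$ at home, while $\gamma^u<\sqrt\gamma<1/2$ for a nonempty stack.

Every sentence is therefore accepted. Any other string either is a proper prefix of a sentence and fails the final test, or has a first illegal word, whose output is off.

Because $X$-phrases are finite, $X$ has a rule that is not of the form $X\to a\alpha X$. By Def. 2, the word $a_X$ of that rule occurs in no other rule. In particular $|\Gamma|\le|\Sigma|$. The coordinate $z(a_X)$ exceeds $3/(4B)$ on stacks with top $X$ and is below $1/(4B)$ on all others. This proves the separation. The state thus determines the top symbol, and since pushes are invertible, it determines the whole stack. ∎

**Proof of Lemma 2.** The maps $(u,z)\mapsto(u+\ell,\gamma^\ell z+c)$ form a group, and exactly one member of it takes a given point to another given point.

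Fix $X$. When $X$ occurs in a derivation, write the sentence as $xyx'$, where $y$ is the phrase of the first $X$ to reach the top of the stack. Conditional on $x$ and $x'$, the string $y$ is a random $X$-phrase, and exactly one value of $f_y$ makes the network return. Let $\mathrm{pop}_X$ be a most probable value of $f_y$ for a random $X$-phrase. The probability of failing to return is then at least $B^{-1}\Pr(f_y\ne\mathrm{pop}_X)$, so

$$\Pr(f_y\ne\mathrm{pop}_X)\le\frac1{4B^2}.\tag{3}$$

Consider a rule $X\to aY_1\cdots Y_k$. With probability at least

$$\frac1B\Big(1-\frac{k}{4B^2}\Big)\ge\frac3{4B}>\frac1{4B^2},$$

a random $X$-phrase begins with this rule and its subphrases induce $\mathrm{pop}_{Y_1},\dots,\mathrm{pop}_{Y_k}$. By (3), some such phrase induces $\mathrm{pop}_X$. Thus

$$\mathrm{pop}_X=\mathrm{pop}_{Y_k}\circ\cdots\circ\mathrm{pop}_{Y_1}\circ f_a .$$

Setting $\mathrm{push}_X=\mathrm{pop}_X^{-1}$ gives the relation in Def. 4. Finally, some sentence both returns and induces $\mathrm{pop}_S$, so the start state is $\mathrm{push}_S(o)$. ∎

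The next definition collects what is needed from the sample. In a sentence of length $T$, let $X_t$ be the top symbol after $t<T$ words, and let $\nu_t\in\mathbb N^\Gamma$ count the symbols on the stack after $t\le T$ words. Put

$$r_t=T-t-\langle\mu,\nu_t\rangle,\qquad \Xi=\operatorname{avg}\sum_{t<T}r_t\nu_t .$$

Let $\hat p_X$ be the mean of $y_t$ over all sample positions with $X_t=X$.

**Def. 7.** The sample is *good* if

(a) every network that returns on all its sentences is a stack machine;

(b) each nonterminal occurs in at least $N/(2B)$ of its derivations, and its total length is at most $2BN$;

(c) $\|\Xi\|_1\le1/(16B)$;

(d) $\|\hat p_X-p_X\|_\infty\le\varepsilon/4$ for all $X$.

**Lemma 3.** For a suitable absolute constant $A$, a sample of size $N\ge(B/(\varepsilon\delta))^A$ is good with probability at least $1-\delta$.

**Proof.** I first bound the sentence length, using a martingale as in Brázdil, Kiefer, Kučera, and Hutařová Vařeková (2015). Given the first $t\le T$ words, the expectation of $T$ is $t+\langle\mu,\nu_t\rangle$. Stopped at $T$, this is a martingale that starts at $\mu_S\le B$ and has increments of absolute value at most $B^2$. If $T>t$, its value at time $t$ is at least $t+1$. For $t\ge2B$, Azuma's inequality therefore gives $\Pr(T>t)\le e^{-t/(8B^4)}$. Hence for all $t\ge0$,

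$$\Pr(T>t)\le2e^{-t/(8B^4)},\qquad\text{and so}\qquad \mathbb E\,T^6=O(B^{24}).\tag{4}$$

For (b)–(d), consider the following $O(B^2)$ functions of a sentence: the indicator that $X$ occurs, the length $T$, the coordinates of $\sum_{t<T}r_t\nu_t$, and the coordinates of $\sum_{t<T}\mathbf 1[X_t=X](y_t-p_X)$. Each is at most $BT^3$ in absolute value, since $\|\nu_t\|_1\le T$ and $|r_t|\le BT$. The last two kinds have mean zero, because each summand has conditional mean zero given the first $t$ words.

Conditions (b)–(d) hold if all these sample averages are within $\varepsilon/(16B^2)$ of their means. (For (d), use that at least $N/(2B)$ positions have top $X$.) By (4) and Chebyshev's inequality, this fails with probability $O(B^{32}/(\varepsilon^2N))$.

For (a), let $n=\lceil8B^4\ln(16B^3)\rceil$, so that $\Pr(T>n)\le1/(8B^3)$. The *failure set* of a network is the set of sentences of length at most $n$ on which it does not return. By Lemma 2, the failure set of any network that is not a stack machine has probability at least $1/(8B^3)$.

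A network returns on a sentence exactly when $(\gamma^{u_T}-1)^2+\|z_T\|^2=0$. For $T\le n$, this is a polynomial of degree at most $2(n+1)$ in at most $(B+1)^2$ variables, namely the $\gamma^{\theta_a}$ and the entries of $w$. There are at most $B^{n+1}$ such sentences. Rónyai, Babai, and Ganapathy (2001) proved that $m$ polynomials of degree at most $d$ in $k$ variables have at most $\binom{md+k}{k}\le(md+1)^k$ patterns of zeros. So there are only $\exp(O(B^8))$ failure sets. The probability that the sample misses some failure set of probability at least $1/(8B^3)$ is at most

$$\exp\big(O(B^8)-N/(8B^3)\big).$$

Both failure probabilities are below $\delta/2$ when $A$ is large enough. ∎

Suppose the sample is good, and put $V=\ker C$. If $\theta\in V$, the network $(\theta,0)$ returns on the sample. Together with Def. 7(a) and (S1)–(S3), this gives

$$V=\{\theta(\ell):\ell\in\mathbb R^\Gamma\},\qquad \ker J(\theta(\ell))=\{w(\ell,c):c\in(\mathbb R^\Sigma)^\Gamma\}.\tag{5}$$

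The second space has dimension $|\Gamma||\Sigma|$, so *$J(\theta)$ has constant rank on $V$*.

Also, every word occurs in the sample. If $a$ did not, the network with $\theta_a=1$ and all other weights zero would return on the sample but not on all sentences, contrary to Def. 7(a) and (S1).

**Lemma 4.** Let the sample be good, and put $\rho=1/(16B(B+1)^2)$. Suppose that

(i) $C\theta=0$ and $J(\theta)w=0$;

(ii) $|\langle\nabla P(\theta),v\rangle|\le\rho\|v\|$ for all $v\in V$;

(iii) $\nabla_wQ(\theta,w)$ is orthogonal to $\ker J(\theta)$.

Then the network is $\varepsilon$-faithful.

**Proof.** By (i), it is a stack machine with some parameters $(\ell,c)$.

*Gains.* Put $d=\ell-\mu$ and $v=\theta(d)\in V$. The vector $v$ has at most $B+1$ entries, each of size at most $(B+1)\|d\|_\infty$, so $\|v\|\le(B+1)^2\|d\|_\infty$. By (2), $u_t-(T-t)=\langle d,\nu_t\rangle-r_t$. Hence

$$\tfrac12\langle\nabla P,v\rangle=\operatorname{avg}\sum_{t\le T}\langle d,\nu_t\rangle^2-\langle d,\Xi\rangle.\tag{6}$$

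If $X$ occurs in a derivation, the stack is $X\beta$ at some time $t$ and is $\beta$ at a later time $t'$. Then $\langle d,\nu_t\rangle-\langle d,\nu_{t'}\rangle=d_X$, so this sentence contributes at least $d_X^2/2$ to the sum of squares. By Def. 7(b), the average in (6) is at least $\|d\|_\infty^2/(4B)$. With (ii) and Def. 7(c), this yields

$$\|d\|_\infty\le4B\Big(\|\Xi\|_1+\tfrac12\rho(B+1)^2\Big)\le\tfrac38 .$$

Since $\mu_X\ge1$, we have $\ell_X>1/2$.

*Offsets.* For $t<T$, (S1) now gives $z_t=c_{X_t}+\sum_Yb_t(Y)c_Y$. The coefficients $b_t(Y)$ are nonnegative, do not depend on $c$, and sum to at most $\kappa$. By (5), varying $c_X$ keeps $w$ in $\ker J(\theta)$. So (iii) implies

$$\sum\big(\mathbf 1[X_t=X]+b_t(X)\big)(z_t-y_t)=0,$$

where the sum runs over all sample positions with $t<T$.

Divide by the number of positions with top $X$. By Def. 7(b), the total number of positions is at most $4B^2$ times this number. Writing $\bar c=\max_Y\|c_Y\|_\infty$, we obtain

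$$\|c_X-\hat p_X\|_\infty\le\kappa\bar c+4B^2\kappa\big((1+\kappa)\bar c+1\big)\le\frac{\varepsilon}{32}(3\bar c+1).$$

It follows that $\bar c\le1+(3\bar c+1)/32$, so $\bar c<2$. Thus $\|c_X-\hat p_X\|_\infty<\varepsilon/4$, and Def. 7(d) gives $\|c_X-p_X\|_\infty<\varepsilon/2$. ∎

**Proof of Theorem 1.** By Lemma 3, we may assume the sample is good. Let $D$ be the derivative of $J(\theta)w$ with respect to $\theta$. The gradients of $F$ are the vectors

$$\Big(\Lambda\big(\nabla P+KC^\top\xi+\varphi\big),\ \ \nabla_wQ+KJ^\top\zeta\Big),\qquad \varphi=\frac{\nabla_\theta Q+KD^\top\zeta}{\Lambda},\tag{7}$$

where $\xi$ and $\zeta$ are gradients of the norm at $C\theta$ and $Jw$. In every case $\|\xi\|,\|\zeta\|\le1$, $\langle\xi,C\theta\rangle\ge0$, and $\langle\zeta,Jw\rangle\ge0$. The sets $\partial F$ are nonempty, compact and convex, and vary upper semicontinuously. So descent trajectories exist, and continue as long as they stay bounded (Aubin and Cellina, 1984, Chapter 2).

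*Step 1: Constants.* Every word occurs in the sample, and

$$\theta_{a_t}=u_t-u_{t-1},\qquad w_{a_t}=z_t-\gamma^{\theta_{a_t}}z_{t-1}.$$

Hence $P$ has a positive definite quadratic part. So does $Q(\theta,\cdot)$, uniformly for $\theta$ in a compact set. Choose $R_1\ge R$ and then $R_2\ge R$ so that

$$\langle\theta,\nabla P\rangle>\|\theta\|\ \text{ if }\|\theta\|\ge R_1,\qquad \langle w,\nabla_wQ\rangle>0\ \text{ if }\|w\|\ge R_2,\ \|\theta\|\le R_1+1.\tag{8}$$

Let $\Omega=\{\|\theta\|\le R_1+1,\ \|w\|\le R_2+1\}$. Let $M$ bound $\|\nabla P\|+1$, $\|\nabla_wQ\|$, and the operator norm of $D$ on $\Omega$. Let $\sigma>0$ be a lower bound for the nonzero singular values of $C$, and of $J(\theta)$ for $\theta\in V$ with $\|\theta\|\le R_1+1$. Such a bound exists by compactness, since $J$ has constant rank on $V$. None of these constants depends on $K$ or $\Lambda$.

Put $M'=M+M^2/\sigma$. Take $K$ with $K\sigma>M'+1$. Then take $\Lambda$ so large that $\|\varphi\|\le\rho$ throughout $\Omega$, for every $\|\zeta\|\le1$.

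These requirements depend only on $B,\gamma,R$ and the sample. Up to renaming words, there are finitely many samples of total length at most $2BN$. So $K$ and $\Lambda$ can be chosen in advance to suit every sample that is good for some grammar.

*Step 2: Boundedness.* By (7) and (8), along a trajectory in $\Omega$, $\|\theta\|$ decreases whenever it is at least $R_1$, and $\|w\|$ decreases whenever it is at least $R_2$. So the trajectories in part (ii) never leave $\Omega$. Likewise, a stationary point with $\|\theta\|\le R$ has $\|w\|<R_2$ and lies in $\Omega$.

*Step 3: Stationary points.* Consider a stationary point in $\Omega$. If $C\theta\ne0$, then $\xi$ is a unit vector in the range of $C$, so

$$\|KC^\top\xi\|\ge K\sigma>M\ge\|\nabla P+\varphi\|.$$

The first component of (7) could not vanish. Hence $\theta\in V$. In the same way, $Jw\ne0$ would give $\|KJ^\top\zeta\|\ge K\sigma>\|\nabla_wQ\|$. Hence $Jw=0$.

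Pairing the first component of (7) with $v\in V$ gives $|\langle\nabla P,v\rangle|\le\rho\|v\|$. The second component shows that $\nabla_wQ$ is orthogonal to $\ker J$. By Lemma 4 the point is $\varepsilon$-faithful. This proves part (i).

*Step 4: Limit points are stationary.* An absolutely continuous function has derivative zero at almost every point where it vanishes. Applied to $C\theta$ and $Jw$, this shows that the chain rule holds almost everywhere along a trajectory, for any admissible $\xi$ and $\zeta$. Therefore $\dot F=-\|(\dot\theta,\dot w)\|^2$ almost everywhere.

Suppose a limit point were not stationary. On some ball about it, all gradients would have norm bounded away from zero. The speed is bounded on $\Omega$, so the trajectory would spend infinite time in this ball. Then $F$ would tend to $-\infty$, contrary to $F\ge0$.

*Step 5: The gains cancel after finite time.* At almost every time when $C\theta\ne0$,

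$$\frac{d}{dt}\|C\theta\|=-\Lambda\big\langle C^\top\xi,\ KC^\top\xi+\nabla P+\varphi\big\rangle\le-\Lambda\sigma(K\sigma-M)<0 .$$

So $\theta$ reaches $V$ in finite time and stays there.

*Step 6: The offsets cancel after finite time.* Let $\Pi$ be the orthogonal projection of weight space onto the subspace $\{\theta\in V\}$. Put

$$s=\Pi\nabla(\Lambda P+Q),\qquad h=\Pi\,(D^\top\zeta,\ J^\top\zeta).$$

After Step 5 the velocity lies in this subspace. Since $C^\top\xi$ is orthogonal to $V$, the velocity equals $-(s+Kh)$. When $Jw\ne0$ we have $\|h\|\ge\|J^\top\zeta\|\ge\sigma$, and

$$\frac d{dt}\|Jw\|=-\langle h,\ s+Kh\rangle\le-\|h\|\big(K\|h\|-\|s\|\big).\tag{9}$$

I claim that $\|s\|\le M'$ at every stationary point in $\Omega$. By Step 3, such a point is a stack machine with some parameters $(\ell,c)$. For $v=\theta(d)\in V$, differentiate the identity

$$J(\theta(\ell+\tau d))\,w(\ell+\tau d,c)=0$$

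at $\tau=0$. This shows that $Dv$ lies in the range of $J$. Consequently $h$ is unchanged if $\zeta$ is replaced by its projection $\zeta'$ onto that range. Stationarity gives $\|KJ^\top\zeta'\|=\|\nabla_wQ\|\le M$, and so $\|K\zeta'\|\le M/\sigma$. Thus $\|s\|=\|Kh\|\le M^2/\sigma+M=M'$, as claimed.

The function $s$ is continuous, the trajectory is bounded, and its limit points are stationary. So eventually $\|s\|\le M'+1$. From then on, the right side of (9) is at most $-\sigma(K\sigma-M'-1)<0$. Hence $Jw$ reaches zero in finite time and stays there. By Def. 7(a), the network is thereafter a stack machine.

Every limit point satisfies the strict inequalities of Def. 4. By the continuity in (S3), the trajectory satisfies them at all sufficiently late times. This proves part (ii), and Lemma 1 gives the last assertion of the theorem. ∎

**Proof of Corollary 1.** The two constrained minimizers satisfy the hypotheses of Lemma 4, with zero on the left side of (ii). Apply Lemma 3. ∎

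**Proof of Corollary 2.** Take a grammar for $L$ in Greibach normal form without useless symbols (Hopcroft and Ullman, 1979). For each nonterminal, select the first rule of a shortest derivation. If the selected rules have probability 1, the matrix of expected numbers of nonterminal children is nilpotent. Giving the other rules small positive probabilities keeps its spectral radius below 1. All $\mu_X$ are then finite, and so is the size.

The sense-marked grammar has one rule per word, so Theorem 1 applies to it. A string belongs to $L$ exactly when some marking of it is a sentence of that grammar. ∎

**Proof of Theorem 2.** Call $(X,a)$ the *true sense* of a word $a$ emitted with $X$ on top. Because the grammar is simple, marking true senses gives a lexically unambiguous grammar of size at most $B^2$. Choose $N$ as in Theorem 1 for size $B^2$, accuracy $1/(4B^2)$, and failure probability $\delta/3$. Using (4) for the marked grammar, choose $n$ so that the first $N$ sentences all have length at most $n$ with probability at least $1-\delta/3$. Choose $\gamma$ small enough for Theorem 1 and also so that

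$$2\gamma\sqrt{nB^n}<1/(4B).$$

Fix $k<n$, and suppose stage $k$ is run with true senses. Let $x$ range over the finitely many proper prefixes of sentences with $|x|\le k$. Each $x$ determines a stack, with counts $\nu_x$ and top $X_x$. Its probability $q_x$ is at least $B^{-n}$, and $\sum_xq_x\le n$. Up to additive constants, the two errors of stage $k$ are

$$\sum_x\hat q_x(u_x-\hat m_x)^2\qquad\text{and}\qquad\sum_x\hat q_x\|z_x-\hat p_x\|^2.$$

Here $\hat q_x$ is the observed frequency of $x$, $\hat m_x$ is the observed mean number of words after $x$, and $\hat p_x$ is the observed next-word distribution. As $N'\to\infty$, these converge almost surely to $q_x$, $\langle\mu,\nu_x\rangle$, and $p_{X_x}$.

Compare with the stack machine that has $\ell_X=\mu_X$ and $c_X=p_X$. By (2), it has $u_x=\langle\mu,\nu_x\rangle$ and $\|z_x-p_{X_x}\|\le2\gamma$. So the minimum of the first sum tends to zero, and each fitted $u_x$ tends to $\langle\mu,\nu_x\rangle$.

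Every entry of $\theta$ that affects these positions is either $u_x$ for the empty prefix or a difference of two values $u_x$. It therefore tends to its value in the comparison machine. Using the comparison offsets together with the fitted gains, we see that the minimum of the second sum has upper limit at most $4\gamma^2n$. Thus the fitted states satisfy

$$\limsup_{N'\to\infty}\|z_x-p_{X_x}\|\le2\gamma\sqrt{nB^n}<1/(4B).$$

For large $N'$, then, two positions are linked exactly when they have the same top symbol.

There are finitely many stages, so for sufficiently large $N'$ this conclusion holds at all of them with probability at least $1-\delta/3$. The initial labeling is correct. By induction on $k$, the actual procedure uses the true senses at every stage, up to renaming.

With probability at least $1-\delta$, this event, the length bound, and the conclusion of Theorem 1 for the first $N$ truly marked sentences all hold. By Lemma 1, the outputs that are on after a prefix with top $X$ are then exactly the legal senses $(X,a)$. Each word has at most one such sense. The network is therefore deterministic and accepts exactly the language of the grammar. ∎

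**Proof of Proposition 1.** By (S2) and the inequality $|\Gamma|\le|\Sigma|$, the stack machines are a smooth image of a space of lower dimension, so they form a null set. For a twice continuously differentiable loss, the time-$j$ map of the gradient flow is a diffeomorphism from its domain onto its image. The preimage of a null set under it is null. The initial weights in question lie in the union of these preimages over the positive integers $j$. ∎
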